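# Sharp Rates for Distributed Differentially Private Quantile Regression, With or Without a Trusted Central Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Wang, Wang and Yan (2025) bound the error of private $s$-sparse quantile regression in dimension $p$ when $N$ records are spread over machines that trust a central machine. We sharpen their bound and remove the need for trust. Under $\rho$-zero-concentrated differential privacy, we determine the minimax squared error over all interactive protocols up to constant factors, provided that $s\le p^{1-\omega}$ and $N\rho\ge(\log\log p)^2$. With a trusted central machine the rate is $s\log p/N+s^2/(N^2\rho)$, which improves the earlier privacy term by a factor $\log^2p\,\log^3N$. Without one, the rate contains a further term given by a scalar equation. The optimal estimator uses exhaustive search in one regime. A second estimator runs in nearly linear time, still improves on the earlier bound, and allows unequal sample sizes, privacy budgets and distributions. Neither needs an initial estimator or kernel smoothing.

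**Keywords**: Differential privacy, quantile regression, untrusted central machine, minimax rate, variable screening.

## 1 Introduction

Institutions that hold sensitive records often wish to fit a common model without pooling their data. Quantile regression suits such data because it tolerates heavy-tailed and heteroscedastic errors. Shen et al. (2025) studied its sparse version under $(\epsilon,\delta)$-differential privacy (DP). After enough iterations, their Theorem 2 gives, with high probability,

$$
\|\widehat\beta-\beta^*\|_2^2\lesssim \frac{s\log p}{N}+\frac{s^2\log^2p\,\log(1/\delta)\log^3N}{N^2\epsilon^2}.\tag{1}
$$

They assume $s=o(\sqrt{\log p})$, $p=O(N^c)$ with $c<1/2$, a consistent initial estimator, and evenly divided i.i.d. data. Their central machine sees exact local gradients. This leaves three questions.

- *Which logarithmic factors in (1) are necessary?*
- *What is the exact rate when no machine is trusted?*
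- *Can one handle uneven and non-identically distributed data, a case that Shen et al. leave open?*

### 1.1 Literature Review

**Private sparse regression with a trusted curator.** Cai, Wang and Zhang (2021) analyzed noisy iterative hard thresholding for linear regression. Tian et al. (2025) and Chang et al. (2026) treated robust losses. The privacy term in these squared-error bounds is at least $s^2\log^2p/(N^2\epsilon^2)$. Asi, Ullman and Zakynthinou (2023) obtained near-optimal pure DP bounds for Gaussian sparse regression, without computational guarantees. Thakurta and Smith (2013) and Gu and Cai (2026) use stability to recover the support under a minimum signal condition. We assume no such condition.

**Estimation without a trusted central machine.** Li et al. (2024) found rates up to logarithmic factors for means and low-dimensional regression, and gave guarantees for sparse regression. Zhang, Nakada and Zhang (2024) state the lower bound $\min\{s/n,sp/(mn\epsilon^2)\}$ for sparse Gaussian means under pure DP, with $n$ records on each of $m$ machines. Ma, Jia and Yang (2024) showed, under user-level local privacy, that large local samples can remove the linear dependence on $p$. Cai, Chakraborty and Vuursteen (2024) and Auddy, Peng and Paul (2026) give lower bounds for non-sparse problems. To our knowledge, this literature does not determine the sparse rate up to constants across the range of $(m,n,p)$.

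**Techniques we build on.** Hard thresholding at an inflated sparsity level follows Jain, Tewari and Kar (2014). Repeatedly discarding half of the coordinates comes from adaptive sensing (Haupt, Castro and Nowak, 2011; see also Acharya et al., 2022). Thresholds based on an order statistic were used for privacy by Durfee and Rogers (2019) and Lebeda and Tětek (2023). Our pairwise comparisons are related to private hypothesis selection (Bun et al., 2019). Our main lower bound uses the direct-sum and product-structure ideas of Braverman et al. (2016) and Duchi and Rogers (2019).

### 1.2 Our Contributions

1. **A fast estimator for heterogeneous machines.** Theorem 1 holds for every $s\le p$, with arbitrary local sample sizes and privacy budgets. With a trusted central machine, it improves the privacy term of (1) by a factor $\log p\,\log^3N$.
2. **A rate-optimal estimator.** Theorem 2 removes the remaining logarithmic losses through two screening protocols. One exploits unusually large local scores. The other creates a gap between large and small gradient coordinates and then identifies the large ones.
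3. **A matching lower bound.** Theorem 3 applies to every interactive protocol satisfying zero-concentrated DP, including protocols that reuse records.

### 1.3 Paper Organization and Notation

Section 2 gives the privacy and regression models. Section 3 presents the fast estimator, Section 4 gives the minimax rate, and Section 5 concludes. The theorems are proved in Appendices A–C.

NOTATION: We write $[p]=\{1,\dots,p\}$ and $\lambda_r=1/\{(r+1)(r+2)\}$, so that $\sum_{r\ge0}\lambda_r=1$. The norm $\|x\|_{(a)}$ is the Euclidean norm of the $a$ largest entries of $x$ in absolute value. Note that $\|x\|_{(a)}/\sqrt a$ is nonincreasing in $a$. A random vector $U$ is $\sigma^2$-sub-Gaussian if $\mathbb Ee^{v^\top U}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\tau$, $\omega$ and the constants in Assumptions 1–3.

## 2 Preliminaries

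### 2.1 Differential Privacy

Machine $\ell\in[m]$ holds $n_\ell$ records $(X_i,Y_i)\in[-1,1]^p\times\mathbb R$, indexed by $\mathcal M_\ell$, and $N=\sum_\ell n_\ell$. A central machine coordinates them and holds no records.

A *protocol* is a finite sequence of messages. The earlier messages determine the next sender. The law of the next message depends only on the earlier messages and the sender's records. The estimator is a function of the full transcript $\Pi$.

**Definition 1.** A protocol is *$\rho$-zero-concentrated differentially private* ($\rho$-zCDP) if $D_\alpha(Q\|Q')\le\rho\alpha$ for all $\alpha>1$. Here $D_\alpha$ is the Rényi divergence, and $Q,Q'$ are the laws of $\Pi$ on any two datasets that differ in one record.

Thus every message is protected. A trusted central machine corresponds to $m=1$, because the machines then act as a single data holder.

**Lemma 1** (Bun and Steinke, 2016).

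1. Adding $\mathcal N(0,\sigma^2\mathbf I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
2. The zCDP parameters add under adaptive composition and are preserved by post-processing.
3. An $(\epsilon,0)$-DP mechanism is $\epsilon^2/2$-zCDP.
4. For datasets that differ in $h$ records, $\rho$-zCDP gives $D_\alpha\le h^2\rho\alpha$.
5. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

For $\epsilon\le1$, all our upper bounds therefore hold under $(\epsilon,\delta)$-DP with $\rho=\epsilon^2/\{9\log(e/\delta)\}$.

### 2.2 Quantile Regression Model

Fix $\tau\in(0,1)$. The records are independent and satisfy $Y_i=X_i^\top\beta^*+e_i$. An intercept, if present, is one of the $p$ coordinates. Let $F_i(\cdot\mid X_i)$ be the conditional distribution function of $e_i$.

**Assumption 1.** $\|\beta^*\|_2\le c_0$ and $\|\beta^*\|_0\le s$, where $1\le s\le p$.

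**Assumption 2.** $\|X_i\|_\infty\le1$. For every unit vector $v$, $\mathbb E\exp\{(v^\top X_i)^2/K^2\}\le2$ and $\mathbb E(v^\top X_i)^2\ge\lambda_{\min}>0$.

**Assumption 3.** For some $f_1,f_2>0$, almost surely and for all $x$,
$$f_1\min(|x|,1)\le|F_i(x\mid X_i)-\tau|\le f_2|x|.$$

After rescaling the covariates, these follow from Assumptions 1, 2 and 4 of Shen et al. In particular, a Lipschitz density is bounded, and a lower bound on it at zero extends to a neighborhood of zero. Our estimators use $s$ and the constants above.

### 2.3 A Contraction for the Unsmoothed Score

Let $u_i(\beta)=X_i\{\mathbb I(Y_i\le X_i^\top\beta)-\tau\}$, and set

$$
L=f_2K^2,\qquad \kappa=\frac{f_1\lambda_{\min}^2}{K^2(1+3Kc_0)}\le L,\qquad \gamma=\frac{\kappa^2}{8L^2},
$$
$$
s'=\min(p,\lceil s/\gamma^2\rceil),\qquad d=\min(p,2s'),\qquad k_0=\min(p,\lceil81d/\gamma^2\rceil).
$$

The last three quantities are of order $s$. The map $\mathsf{Update}(\beta,\widehat g)$ keeps the $s'$ largest entries of $\beta-\kappa L^{-2}\widehat g$ in absolute value. It then projects the result onto the Euclidean ball of radius $c_0$.

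**Lemma 2.** Let $\|\beta\|_2\le c_0$ and $\Delta=\beta-\beta^*$. Let $g$ be a convex combination of the vectors $\mathbb Eu_i(\beta)$. Then $\|g\|_2\le L\|\Delta\|_2$ and, for every $\widehat g$,
$$
\|\mathsf{Update}(\beta,\widehat g)-\beta^*\|_2\le(1+\gamma)\big\{(1-4\gamma)\|\Delta\|_2+L^{-1}\|\widehat g-g\|_{(d)}\big\}.
$$

**Proof.** Assumption 2 gives $\mathbb E(v^\top X_i)^2\le K^2$ and $\mathbb E(v^\top X_i)^4\le2K^4$ for unit $v$. With $U=X_i^\top\Delta$, we have $\mathbb Eu_i(\beta)=\mathbb E[X_i\{F_i(U\mid X_i)-\tau\}]$. The Cauchy–Schwarz inequality gives the first claim. Since $\|\Delta\|_2\le2c_0$, it also gives
$$
\Delta^\top\mathbb Eu_i(\beta)\ge f_1\mathbb E\frac{U^2}{1+|U|}\ge\frac{f_1(\mathbb EU^2)^2}{\mathbb E(U^2+|U|^3)}\ge\kappa\|\Delta\|_2^2 .
$$
Hence $\|\Delta-\kappa L^{-2}g\|_2\le(1-\kappa^2/L^2)^{1/2}\|\Delta\|_2\le(1-4\gamma)\|\Delta\|_2$.

Let $z=\beta-\kappa L^{-2}\widehat g$, let $J$ index the retained entries, and let $S=\operatorname{supp}\beta^*$. If $s'<p$, then $|S\setminus J|\le\gamma^2|J\setminus S|$, so $\|z_{S\setminus J}\|_2\le\gamma\|(z-\beta^*)_{J\setminus S}\|_2$. This bound is trivial if $s'=p$. Therefore
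$$\|z_J-\beta^*\|_2\le(1+\gamma)\|(z-\beta^*)_{J\cup S}\|_2.$$
Finally, $|J\cup S|\le d$, and projection does not increase the distance to $\beta^*$. ∎

## 3 Differentially Private Estimation

Let $\mathsf{Shrink}_k(x)$ soft-threshold $x$ at its $(k+1)$-th largest absolute entry. It is the identity when $x$ has at most $k$ coordinates. Applying it locally reduces the $\ell_2$-sensitivity of a gradient from order $\sqrt p$ to order $\sqrt k$, at the cost of some bias.

Fix weights $w_\ell\ge0$ summing to one, and give each record of machine $\ell$ the weight $w_\ell/n_\ell$.

**Algorithm 1: Private Gradient.**

*Input:* a vector $\beta$, a batch $B$ of records with total weight $W$, a set $A_0\subseteq[p]$ of size $a_0$, and an integer $k\in[k_0,a_0]$.

1. Set $a_r=\max(k_0,\lceil k2^{-r}\rceil)$ for $r\ge1$. Let $R\ge1$ be the first index with $a_R=k_0$. Machine $\ell$ computes $V_\ell=\sum_{i\in B\cap\mathcal M_\ell}u_i(\beta)$.
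2. For $r=0,\dots,R$:
   - Machine $\ell$ sends $\mathsf{Shrink}_k((V_\ell)_{A_r})$, adding independent Gaussian noise of variance $16\min(k,a_r)/(\lambda_r\rho_\ell)$ to every coordinate in $A_r$.
   - The central machine multiplies the messages by $w_\ell/(n_\ell W)$ and sums them to obtain $y^r$.
   - If $r<R$, it broadcasts the set $A_{r+1}$ of the $a_{r+1}$ coordinates with the largest $|y^r_j|$.
3. Return $\widehat g=y^R$, extended by zeros.

**Algorithm 2: Distributed Private Quantile Regression.**

*Input:* the weights and an integer $k\in[s,p]$.

1. Set $v^2=\sum_\ell w_\ell^2/n_\ell$ and $T=\lceil\log(e/v)/(2\gamma)\rceil$. If $2Tv>1$, return zero.
2. Without looking at the data, form disjoint batches $B_1,\dots,B_T$ with weights $W_t\ge\lambda_{T-t}/2$. Greedy filling suffices, since each record has weight at most $v\le1/(2T)$.
3. Start from $\beta_0=0$. For $t=1,\dots,T$, run Algorithm 1 with inputs $\beta_{t-1}$, $B_t$, $[p]$ and $\max(k,k_0)$. Set $\beta_t=\mathsf{Update}(\beta_{t-1},\widehat g)$.
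4. Return $\widehat\beta=\beta_T$.

Algorithm 2 uses $O(Np+mp\log N)$ operations. To state its error, define
$$
\Phi_q(a,k)=\Big(s\log\frac{ep}s+q\Big)\sum_\ell\frac{w_\ell^2}{n_\ell}+\Big(s\log\frac{ea}k+q\Big)\bigg\{\mathbb I(k<a)\sum_\ell\frac{w_\ell}{n_\ell}+k\sum_\ell\frac{w_\ell^2}{n_\ell^2\rho_\ell}\bigg\}.
$$
The three sums account for sampling error, local shrinkage and privacy noise.

**Theorem 1.** Algorithm 2 is $\rho_\ell$-zCDP with respect to the records of each machine $\ell$. Under Assumptions 1–3, for every $q\ge2$,
$$
\big(\mathbb E\|\widehat\beta-\beta^*\|_2^q\big)^{2/q}\lesssim\Phi_q(p,k).
$$

With a trusted central machine, the machines send it their exact sums of scores, and it runs Algorithm 2 with $m=1$ and $k=s$. Markov's inequality gives the following.

**Corollary 1.** Let $\epsilon\le1$ and $q\ge2$. With a trusted central machine, the estimator is $(\epsilon,\delta)$-DP and, with probability at least $1-e^{-q}$,
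$$
\|\widehat\beta-\beta^*\|_2^2\lesssim\Big(s\log\frac{ep}s+q\Big)\Big\{\frac1N+\frac{s\log(e/\delta)}{N^2\epsilon^2}\Big\}.
$$

When $p$ is a power of $N$, taking $q\asymp\log N$ gives probability $1-N^{-C}$. The privacy term of (1) then improves by a factor $\log p\,\log^3N$.

**Remark 1.** Suppose no machine is trusted, $n_\ell=n$ and $\rho_\ell=\rho$. Equal weights and $k=\min\{p,\max(s,\lceil N\rho\rceil)\}$ give
$$
\mathbb E\|\widehat\beta-\beta^*\|_2^2\lesssim\frac{s\log(ep/s)}N+\frac{sk\log(ep/k)}{mn^2\rho}.\tag{2}
$$

## 4 The Minimax Rate

We now take i.i.d. records, $n_\ell=n$ and a common budget $\rho\in(0,1]$. We assume $p\ge16$ and $s\le p^{1-\omega}$ for a fixed $\omega\in(0,1)$. Let $\mathfrak M$ be the infimum, over $\rho$-zCDP protocols, of the worst-case value of $\mathbb E\|\widehat\beta-\beta^*\|_2^2$ under Assumptions 1–3.

Define
$$
\psi(\mu)=\min\big\{n\rho\mu^2,\ \mu\sqrt{\log m},\ \mu\sqrt n\big\},
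$$
and let $\mu_*>0$ be the unique solution of
$$
N\rho\,\mu^2\exp\{\mu^2+\psi(\mu)\}=p.\tag{3}
$$
The rate is
$$
\Psi=\underbrace{\frac{s\log p}{N}}_{\text{oracle error}}+\underbrace{\frac{s\mu_*^2}{n}}_{\text{screening error}}+\underbrace{\frac{s(s+\log p)}{mn^2\rho}}_{\text{remaining privacy error}} .
$$

**Theorem 2.** We have
$$
\mathfrak M\lesssim\min\Big\{1,\ \Psi+\frac{s\log p\,\log^2(es)}{mn^2\rho}\Big\}.
$$

**Theorem 3.** Suppose $K\ge2$, $\lambda_{\min}\le1$, $f_1\le\tau(1-\tau)/e$ and $f_2\ge1$. Then $\mathfrak M\gtrsim\min(1,\Psi)$.

The conditions in Theorem 3 ensure that the class contains Rademacher covariates with asymmetric Laplace errors.

To compare the two theorems, put $M=N\rho$. Either $n\rho\le1$, in which case $\psi(\mu)\le\mu^2$, or $m\le M$. For $M\ge1$, equation (3) therefore implies
$$p\le M\mu_*^2\exp(2\mu_*^2+\mu_*\sqrt{\log M}).$$
If $M\le\sqrt p$, this gives $\mu_*^2\gtrsim\log p$. If $M>\sqrt p$, then either $\mu_*^2\log M\ge1$ or $M\mu_*^2\gtrsim p$. Thus
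$$
M\mu_*^2\gtrsim\min\{M\log p,\ \sqrt p/\log p\}\qquad(M\ge1).\tag{4}
$$
Also, $\log p\,\log^2(es)\lesssim s+\log p\,(\log\log p)^2$. These two facts yield the main conclusion.

**Corollary 2.** Under the conditions of Theorem 3,
$$\mathfrak M\asymp\min(1,\Psi)$$
whenever $N\rho\ge(\log\log p)^2$ or $s\ge\log p\,(\log\log p)^2$. Otherwise the bounds differ by at most a factor of order $(\log\log p)^2$. With a trusted central machine and $N\rho\ge(\log\log p)^2$,
$$
\mathfrak M\asymp\min\Big\{1,\ \frac{s\log p}{N}+\frac{s^2}{N^2\rho}\Big\}.
$$

Equation (3) has simple solutions in several regimes.

| Regime | Order of $\mu_*^2$ |
|---|---|
| $N\rho\ge p\log(em)$ | $p/(N\rho)$ |
| $1\le N\rho\le p^{1-c}$ | $\log p$ |
| $n\rho\le1$, or $m$ or $n$ bounded | $\log\{1+p/(N\rho)\}$ |
| $N\rho=p$, $n\rho\ge\log m$, $m\to\infty$ | $(\log\log m)^2/\log m$ |

In the first three rows, (2) shows that Algorithm 2 is already optimal when $N\rho\ge s$. For $s\le N\rho\le p^{1-c}$, the rate is $\min(1,s\log p/n)$, the non-private rate of a single machine. In the last row, the screening error is of smaller order than the term $s/n$ in (2).

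Theorem 2 rests on two screening protocols, specified in Appendix B.

**Tilted voting.** Each machine nominates coordinates with probabilities that grow exponentially in their local scores. A weak signal barely affects a typical machine. Among many machines, however, it substantially raises the chance that some machine nominates that coordinate. This accounts for $\psi$ in (3).

**Sieving and a tournament.** Noisy group tests first delete all gradient coordinates near a random threshold, while losing few others. The remaining large coordinates form a well-separated set, which is identified in stages. When candidate sets differ in at least $h$ coordinates, comparisons have margins of order $\sqrt h$. This pays for the $O(h\log p)$ bits needed to double $h$.

**Remark 2.** Shen et al. compare (1) with the benchmark $s^2\log^2p/(N^2\epsilon^2)$ from Cai, Wang and Zhang (2021). The privacy term $s^2\log(e/\delta)/(N^2\epsilon^2)$ in Corollary 2 can be smaller, so that benchmark is not a general lower bound in this model. Gu and Cai (2026) note that a corrected version of the 2021 paper refines its dependence on $\delta$.

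## 5 Conclusion and Future Work

We determined the minimax rate of sparse quantile regression under zCDP, with or without a trusted central machine, outside the small range excluded in Corollary 2. We also gave a fast estimator for heterogeneous machines.

Our lower bound does not cover all $(\epsilon,\delta)$-DP protocols, so the optimal dependence on $\delta$ is not settled here. The tournament takes time exponential in $s$, and we do not know whether its rate can be attained in polynomial time. Adaptation to unknown $s$ is another natural problem.

## Appendix A: Proof of Theorem 1

If $U\in\mathbb R^b$ is $\sigma^2$-sub-Gaussian, then
$$
(\mathbb E\|U\|_{(a)}^q)^{1/q}\lesssim\sigma\sqrt{a\log(eb/a)+q}.\tag{5}
$$
To see this, take a $1/2$-net of the unit sphere on each support of size $a$. Apply a union bound to these at most $(5eb/a)^a$ points and integrate the tail. By Assumption 2, $u_i(\beta)-\mathbb Eu_i(\beta)$ is $CK^2$-sub-Gaussian.

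**Lemma 3.** Algorithm 1 is $\rho_\ell$-zCDP for machine $\ell$. Fix its inputs with $\|\beta\|_2\le c_0$, and let $g$ be the weighted average of $\mathbb Eu_i(\beta)$ over $B$. Then there is a random variable $\mathcal E\ge0$ such that
$$
\|\widehat g-g_{A_0}\|_{(d)}\le\tfrac13\gamma L\|\beta-\beta^*\|_2+\mathcal E,\qquad(\mathbb E\mathcal E^q)^{2/q}\lesssim W^{-2}\Phi_q(a_0,k).
$$

**Proof.** *Privacy.* Replacing a record changes every entry of $V_\ell$, and the threshold, by at most 2. Two outputs of $\mathsf{Shrink}_k$ thus differ in at most $2\min(k,a_r)$ entries, each by at most 4. Stage $r$ is therefore $\lambda_r\rho_\ell$-zCDP, and the stages compose.

*Accuracy.* Restrict all vectors to $A_0$, and let $\Delta=\beta-\beta^*$. On $A_r$, the vector $y^r$ equals $g+\zeta+\xi^r$ plus a shrinkage error. The sampling error $\zeta$ is $CW^{-2}\sum_\ell w_\ell^2/n_\ell$-sub-Gaussian. Given $A_r$, the noise $\xi^r$ has independent Gaussian entries of variance
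$$
\sigma_r^2=\frac{16\min(k,a_r)}{\lambda_rW^2}\sum_\ell\frac{w_\ell^2}{n_\ell^2\rho_\ell}.
$$
The threshold of machine $\ell$ is at most $\|V_\ell\|_{(k)}/\sqrt k$. By Lemma 2, every entry of the shrinkage error is bounded by
$$
b=\frac{\mathbb I(k<a_0)}{\sqrt k}\Big\{L\|\Delta\|_2+\frac1W\sum_\ell\frac{w_\ell}{n_\ell}\|V_\ell-\mathbb EV_\ell\|_{(k)}\Big\}.
$$

For $j\in A_R$ there is no shrinkage in the last stage, so $|\widehat g_j-g_j|\le|\zeta_j|+|\xi_j^R|$. Let $J$ index the $k_0$ largest $|g_j|$. For $j\notin J$ we have $|g_j|\le\|g\|_2/\sqrt{k_0}$. If $j\in J$ is dropped at stage $r$, then $|y_j^r|\le\|y^r\|_{(a_{r+1})}/\sqrt{a_{r+1}}$, and hence
$$
|g_j|\le\frac{\|g\|_2}{\sqrt{k_0}}+\frac{\|\zeta\|_{(d)}}{\sqrt d}+\frac{\|\xi^r\|_{(a_{r+1})}}{\sqrt{a_{r+1}}}+2b+|\zeta_j|+|\xi_j^r|.
$$
Combining the cases gives
$$
\begin{aligned}
\|\widehat g-g\|_{(d)}\le{}&\mathbb I(k_0<a_0)\sqrt{d/k_0}\,\|g\|_2+2\sqrt d\,b+2\|\zeta\|_{(d)}+\|\xi^R\|_2\\
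&+\sum_{r<R}\Big\{\sqrt{d/a_{r+1}}\,\|\xi^r\|_{(a_{r+1})}+\|\xi^r_{J\cap A_r}\|_2\Big\}.
\end{aligned}
$$

The terms proportional to $\|\Delta\|_2$ vanish unless $k_0<p$. In that case they total at most $3\sqrt{d/k_0}\,L\|\Delta\|_2\le\gamma L\|\Delta\|_2/3$. Let $\mathcal E$ be the sum of the other terms. Its moment bound follows from (5) and Minkowski's inequality, using these facts:

- $\min(k,a_r)\le4k2^{-r}$ for $r\le R$, and $\sum_r2^{-r/2}\lambda_r^{-1/2}<\infty$;
- $a_0/a_1\le2a_0/k$, and $a_r/a_{r+1}\le2$ for $r\ge1$;
- $(\sum_\ell w_\ell/\sqrt{n_\ell})^2\le\sum_\ell w_\ell/n_\ell$. ∎

**Proof of Theorem 1.** Each record enters at most one call to Algorithm 1, which proves privacy.

If $2Tv>1$, then $v\gtrsim1$ and the error bound is trivial. Otherwise, $\beta_{t-1}$ is independent of the records in $B_t$. Let $\varepsilon_t=(\mathbb E\|\beta_t-\beta^*\|_2^q)^{1/q}$. Lemmas 2 and 3 give
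$$
\varepsilon_t\le(1-2\gamma)\varepsilon_{t-1}+C\lambda_{T-t}^{-1}\Phi_q(p,k)^{1/2}.
$$
The result follows because $(1-2\gamma)^T\le v\le\Phi_q(p,k)^{1/2}$ and $\sum_r(1-2\gamma)^r/\lambda_r\lesssim1$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Reduction to Screening

In Sections B.1–B.3, $n$ is the number of records per machine used by a subroutine. For a scale $\theta>0$, put $\mu=\theta\sqrt n$, $M=mn\rho$ and $\psi=\psi(\mu)$. Call $(n,\theta)$ *admissible* if
$$
m\mu^2\ge\log p,\qquad M\mu^2\ge s+\log p\,\log^2(es),\qquad M\mu^2e^{\mu^2+\psi}\ge p.\tag{6}
$$
The left sides are nondecreasing functions of $n\theta^2$ and $n\theta$. Admissibility therefore passes to $(n',\theta')$ whenever $n'\le n$ and $n'\theta'\ge n\theta$.

Choose a constant $C_*$ with $3\sqrt{d/s}/C_*\le\gamma L/9$, and set
$$
\pi_0=\frac{\gamma^2}{1620},\quad J=112\log\frac1{\pi_0},\quad c_1=\min\Big\{\frac{\omega}{2J+3},\frac{\omega^2}{256}\Big\},\quad c_2=\min\Big\{\frac19,\frac{\sqrt\omega}2\Big\}.
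$$
We then choose a large constant $H$, and finally a large constant $p_0$. Implicit constants in Sections B.1–B.3 do not depend on $H$ or $p_0$.

Let $p\ge p_0$ and let $(n,\theta)$ be admissible. Fix a public $\beta$ with $\|\beta\|_2\le c_0$, and write
$$g=\mathbb Eu_i(\beta),\qquad D=H\sqrt s\,\theta,\qquad\vartheta=H\theta/C_*.$$
The accuracy claims below assume $\|\beta-\beta^*\|_2\le D$, so that $\|g\|_2\le LD$. The privacy claims are unconditional.

A *screening protocol* is a $\rho$-zCDP protocol that uses $n$ records per machine and returns $A\subseteq[p]$ such that
$$
\mathbb E|A|\lesssim M\mu^2,\qquad\mathbb P(j\notin A)\le\pi_0\ \text{ whenever }|g_j|\ge3\vartheta .
$$

**Lemma 4.** A screening protocol exists if $\mu^2<c_1\log p$, $M\mu^2<p$ and $\psi>J(1+\mu^2)$.

**Lemma 5.** A screening protocol exists if $\mu^2\ge c_1\log p$.

**Proposition 1.** A $\rho$-zCDP protocol using $2n$ records per machine returns $\widehat g$ with $\|\widehat g-g\|_{(d)}\le\frac23\gamma LD$ with probability at least $0.9$.

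**Proof.** We apply Lemma 3 with equal weights and $W=1$.

Suppose Lemma 4 or Lemma 5 applies. Screen, and pad $A$ to size at least $k_0$. Run Algorithm 1 on fresh records with $A_0=A$ and $k=|A|$. By (6), $\mathbb E\mathcal E^2\lesssim s\theta^2$.

Let $I=\{j\notin A:|g_j|\ge3\vartheta\}$. Then $\mathbb E\|g_I\|_2^2\le\pi_0L^2D^2$, and
$$
\|\widehat g-g\|_{(d)}\le\tfrac13\gamma LD+3\sqrt d\,\vartheta+\|g_I\|_2+\mathcal E .
$$
The second term is at most $\gamma LD/9$. For large $H$, Markov's inequality shows that each of the last two exceeds $\gamma LD/9$ with probability at most $1/20$.

Suppose neither lemma applies. Run Algorithm 1 with $A_0=[p]$. It suffices to choose $k$ so that $\mathbb E\mathcal E^2\lesssim s\theta^2$.

- If $M\mu^2\ge p$, take $k=p$.
- Otherwise $\psi\le J(1+\mu^2)$. If also $\mu\le1$, then (6) gives $M\mu^2\gtrsim p$, and again $k=p$ works.
- In the remaining case, $1<\mu^2<c_1\log p$, and (6) gives $M\ge pe^{-(2J+3)\mu^2}\ge s$. Take $k=\max\{k_0,\min(p,\lceil M\rceil)\}$. Then $k\lesssim M$ and $\log(ep/k)\lesssim\mu^2$, as required. ∎

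In the next two proofs we replace $X_i$ by $(X_i,-X_i)$ in the leading factor of $u_i(\beta)$. Scores $u_{ij}\in[-1,1]$ and their means $g_j$ are then indexed by $j\in[2p]$. It suffices to retain each $j$ with $g_j\ge3\vartheta$.

### B.2 Proof of Lemma 4: Tilted Voting

The hypotheses give $\psi\ge\max(1,\mu^2)$ and $m\le m\psi\le M\mu^2<p$. Since $2J\mu<\psi\le\mu\sqrt{\log m}$, we also have $\log m\ge4J^2$ and $\psi\le\sqrt{c_1}\log p$. Set $h=c_2\psi/(\mu\sqrt n)$. Then
$$
h\le c_2,\qquad nh^2\le c_2^2\log m,\qquad h^2/\rho\le c_2^2\psi,\qquad nh\theta=c_2\psi .
$$

Let $v=\lfloor\rho/(18h^2)\rfloor$ if $\rho\ge18h^2$, and let $v=e^{-72h^2/\rho}$ otherwise. In both cases, $\rho e^{-\psi}/(36h^2)\le v\le\rho/(18h^2)$. Using $\psi^2\le e^\psi$ and (6), we obtain
$$
pe^{-4\psi}\le M\mu^2e^{-2\psi}\le mv\lesssim M\mu^2 .\tag{7}
$$

*Protocol.* Set $a=Jp/(mv)$ and $\Gamma=4ae^{nh^2}$. Each machine computes $E_j=\prod_i(1+hu_{ij})$ over its own records. A *vote* is a draw from $[2p]$ with probabilities proportional to $\min(E_j,\Gamma)$. If $v\ge1$, the machine sends $v$ independent votes. If $v<1$, it sends one vote with probability $v$ and otherwise abstains. The set $A$ consists of the coordinates that receive a vote. By (7), $\mathbb E|A|\lesssim M\mu^2$.

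*Privacy.* One record changes each $\log E_j$ by at most $3h$. A vote is therefore $(\epsilon_0,0)$-DP with $\epsilon_0=6h$, and Lemma 1 settles the case $v\ge1$.

For $v<1$, let $y$ be $(\alpha-1)D_\alpha$ for one vote. Then $y\le\min\{\alpha(\alpha-1)\epsilon_0^2/2,(\alpha-1)\epsilon_0\}$. With abstention, $(\alpha-1)D_\alpha=\log\{1+v(e^y-1)\}$. There are two cases.

- If $(\alpha-1)\epsilon_0\le\frac12\log(1/v)$, this is at most $vye^y\le\sqrt v\,\alpha(\alpha-1)\epsilon_0^2/2$.
- Otherwise, $D_\alpha\le\epsilon_0\le2\alpha\epsilon_0^2/\log(1/v)$.

In both cases $D_\alpha\le2\alpha\epsilon_0^2/\log(1/v)=\alpha\rho$.

*Accuracy.* Fix $j$ with $g_j\ge3\vartheta$, and fix a machine. For large $H$,
$$
\mathbb EE_j=(1+hg_j)^n\ge e^{c_2H\psi/C_*}\ge Je^{4\psi}\ge a.
$$
Put $V=E_j/\mathbb EE_j$, and define $d\mathbb Q=V\,d\mathbb P$. Then $\mathbb E_{\mathbb Q}V=\mathbb EV^2\le e^{nh^2}$.

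Under $\mathbb Q$ the records remain i.i.d., with mean score $(g+h\mathbb E[u_{ij}u_i])/(1+hg_j)$. Let $z$ be $nh$ times this vector. By Assumption 2,
$$\|z\|_2\lesssim nhD+nh^2\lesssim H\sqrt s\log p.$$
Moreover, $\mathbb E_{\mathbb Q}E_{j'}\le e^{z_{j'}}$ for every $j'$, and $\Gamma\le4Jp^{\omega/2}$. At most $\|z\|_2^2$ entries of $z$ exceed 1. Since $s\le p^{1-\omega}$, the normalizer $Z=\sum_{j'}\min(E_{j'},\Gamma)$ satisfies
$$
\mathbb E_{\mathbb Q}Z\le2ep+\Gamma\|z\|_2^2\le7p\qquad(p\ge p_0).
$$

The event $G=\{V\le4e^{nh^2},\,Z\le28p\}$ therefore has $\mathbb Q(G)\ge1/2$. On $G$, a vote equals $j$ with probability at least $aV/(28p)$. Also on $G$,
$$vaV/(28p)=JV/(28m)\le J/\sqrt m\le1.$$
The machine thus votes for $j$ with probability at least
$$
\mathbb E\Big[\frac{JV}{56m}\mathbb I_G\Big]=\frac{J\,\mathbb Q(G)}{56m}\ge\frac J{112m}.
$$
The machines are independent, so $\mathbb P(j\notin A)\le e^{-J/112}=\pi_0$. ∎

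### B.3 Proof of Lemma 5: Sieving and a Tournament

At most $\bar s=\lceil4L^2C_*^2s\rceil$ coordinates have $g_j\ge\vartheta/2$. Fix $\nu$ with $1/\nu$ an integer and $32\sqrt\nu\le\pi_0$. Put $b=\nu\vartheta/4$. The central machine divides $[\vartheta,2\vartheta]$ into $1/\nu$ equal intervals and draws one of their midpoints, $z$, uniformly.

**Step 1: deleting the coordinates near $z$.** Let $\nu_r=\nu^{2^r}$, and let $R\ge0$ be minimal with $\bar s\nu_R\le\nu$. Then $2^R\lesssim\log p$. For $r<R$, define
$$
h_r=\frac b{20}\big(2^{-r}+2^{(r-R)/2}\big),\qquad b_0=2b,\qquad b_{r+1}=b_r-3h_r,\qquad G_r=\lceil\bar s\sqrt{\nu_r}\rceil .
$$
We have $b_R\ge b$. Since $\bar s\nu_r>\nu$ for $r<R$, we also have $G_r\lesssim s\sqrt{\nu_r}$.

Let $\varphi_r(x)$ equal 1 for $|x-z|\le b_{r+1}+h_r$, equal 0 for $|x-z|\ge b_r-h_r$, and be linear in between. Write $\bar u_{\ell j}$ for the mean score of machine $\ell$. Starting from $A_0=[2p]$, stage $r<R$ proceeds as follows.

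1. Assign the coordinates of $A_r$ independently and uniformly to $G_r$ public groups.
2. For each group, machine $\ell$ releases the maximum of $\varphi_r(\bar u_{\ell j})$ over the group, or zero if it is empty. It uses the Gaussian mechanism with budget $\rho\lambda_r/2$ and sensitivity $2\sqrt{G_r}/(nh_r)$.
3. Delete every group whose answer, averaged over the machines, is at least $1/2$. The remaining coordinates form $A_{r+1}$.

Since $\mu^2\ge c_1\log p$, we have $nh_r^2\gtrsim H^22^r$. By (6), the averaged noise has variance
$$\lesssim\frac{4^r\sqrt{\nu_r}}{\lambda_rH^2}\lesssim\frac{2^{-r}}{H^2}.$$
For large $H$, Hoeffding's inequality and Gaussian tails give
$$
\mathbb P(|\bar u_{\ell j}-g_j|>h_r)\le\frac{\nu_r^2}8,\qquad\mathbb P\Big(|\text{averaged noise}|>\frac14\Big)\le\frac{\nu_r^2}2,\qquad\sum_j\mathbb P\Big(|\bar u_{\ell j}-g_j|>\frac\vartheta2\Big)\le\nu .
$$

Consider $j$ with $|g_j-z|<b_{r+1}$. It survives stage $r$ only if the averaged noise is below $-1/4$, or if more than a quarter of the machines have $|\bar u_{\ell j}-g_j|>h_r$. By Markov's inequality, this has probability at most $\nu_r^2=\nu_{r+1}$. Using the random choice of $z$ for $r=0$, we obtain
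$$
\mathbb E\,\#\{j\in A_r:|g_j-z|<b_r\}\le\bar s\nu_r\qquad(0\le r\le R).\tag{8}
$$

Next, split $A_r$ into the coordinates counted in (8), the others with $g_j\ge\vartheta/2$, and the rest. For $r<R$ this gives
$$
\mathbb E\sum_{j\in A_r}\varphi_r(\bar u_{\ell j})\le\bar s\nu_r+\bar s\nu_r^2/8+\nu\le3\bar s\nu_r .
$$

Now fix $j$ with $g_j\ge3\vartheta$. The groups are drawn afresh, so the noise-free average answer of its group has expectation at most $\nu_r^2/8+3\sqrt{\nu_r}$. Thus $j$ is deleted at stage $r$ with probability at most $13\sqrt{\nu_r}$. Summing over $r$ gives $\mathbb P(j\notin A_R)\le26\sqrt\nu$.

By (8), with probability at least $1-\nu$,
$$
|g_j-z|\ge b\quad\text{for every }j\in A_R.\tag{9}
$$

**Step 2: identifying $S=\{j\in A_R:g_j>z\}$.** For $T\subseteq[2p]$ with $1\le|T|\le\bar s$, each machine computes
$$
Z_T=\frac1n\sum_i\operatorname{clip}_U\Big(|T|^{-1/2}\sum_{j\in T}X_{ij}\Big)\{\mathbb I(Y_i\le X_i^\top\beta)-\tau\}.
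$$
Here $\operatorname{clip}_U$ truncates to $[-U,U]$, the indicator uses the original covariates, and $Z_\emptyset=0$. Assumptions 2–3 and Hölder's inequality give
$$
\Big|\mathbb EZ_T-|T|^{-1/2}\sum_{j\in T}g_j\Big|\le f_2KD\,(4K^4e^{-U^2/K^2})^{1/4}.
$$
Since $D/b\asymp\sqrt s$, this is at most $b/4$ for a suitable $U\asymp\sqrt{\log(es)}$.

The centered summands are $CK^2$-sub-Gaussian. Hence $\mathbb P(|Z_T-\mathbb EZ_T|>b\sqrt{|T|}/4)\le2e^{-cnb^2|T|}$, where $nb^2\gtrsim H^2\log p$. Call a machine *regular* if
$$
\Big|Z_T-|T|^{-1/2}\sum_{j\in T}g_j\Big|\le\frac b2\sqrt{|T|}\quad\text{for all such }T.
$$
For large $H$, a union bound shows that each machine is regular with probability at least $1-\nu$. At least three quarters of the machines are therefore regular with probability at least $1-4\nu$.

For sets $S',S''$ of size at most $\bar s$, define
$$
\mathcal D(S',S'')=\big(Z_{S'\setminus S''}-z\sqrt{|S'\setminus S''|}\big)-\big(Z_{S''\setminus S'}-z\sqrt{|S''\setminus S'|}\big).
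$$
This comparison is antisymmetric and has sensitivity at most $4U/n$. Under (9), a regular machine satisfies
$$
\mathcal D(S,S')\ge\tfrac b2\sqrt{|S\triangle S'|}\qquad(S'\subseteq A_R,\ |S'|\le\bar s).\tag{10}
$$

Let $\mathcal C_0$ consist of all subsets of $A_R$ of size at most $\bar s$. Let $\bar t=\lceil\log_2(2\bar s+1)\rceil$. At level $t=0,\dots,\bar t-1$, the public family $\mathcal C_t$ has pairwise Hamming distances at least $2^t$. Stop if it is a singleton. Otherwise proceed as follows.

1. Color $\mathcal C_t$ greedily so that sets at distance below $2^{t+1}$ receive different colors. At most $(2p+1)^{2^{t+1}}$ colors are needed.
2. Each machine gives $S'\in\mathcal C_t$ the score
$$\frac{2}{b\,2^{t/2}}\min_{S''\in\mathcal C_t\setminus\{S'\}}\mathcal D(S',S''),$$
truncated to $[0,1]$. It releases the total score of each color by the Gaussian mechanism with budget $\rho/(2\bar t)$.
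3. Let $\mathcal C_{t+1}$ be the color class with the largest average answer.

By antisymmetry, at most one candidate has a positive score on any dataset. The released vector therefore has $\ell_2$-sensitivity at most $16U/(nb2^{t/2})$. By (6), the averaged noise has variance
$$
\lesssim\frac{U^2\bar t}{mn^2\rho b^22^t}\lesssim\frac1{H^22^t\log p}.
$$
For large $H$, all averaged noise terms at all levels are below $1/4$ in absolute value, except with probability $\nu$.

If $S\in\mathcal C_t$, then (10) shows that every regular machine gives score 1 to $S$ and 0 to all other candidates. On the events above, the color of $S$ wins at every level. The final family is a singleton because $2^{\bar t}>2\bar s$. Return its member as $A$.

Then $|A|\le\bar s\lesssim M\mu^2$. A coordinate with $g_j\ge3\vartheta$ is missed with probability at most $26\sqrt\nu+6\nu\le\pi_0$. Each of the two steps uses budget at most $\rho/2$. ∎

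### B.4 Completion of the Proof

Let $n$ again denote the full local sample size, and let $\theta_*$ be the smallest scale for which $(n,\theta_*)$ is admissible. The zero estimator has risk at most $c_0^2$, so it suffices to attain risk $O(s\theta_*^2)$.

If $p<p_0$ or $\theta_*<1/n$, then (6) gives $mn^2\rho\theta_*^2\gtrsim p$. In that case Theorem 1 with $k=p$ suffices.

Otherwise, for a large constant $C_3$, set
$$
\theta_t=C_3(1-\gamma)^{-t}\theta_*,\qquad D_t=H\sqrt s\,\theta_t,\qquad n^{(t)}=\lceil n\theta_*/\theta_t\rceil .
$$
Each $(n^{(t)},\theta_t)$ is admissible. If $D_0\ge c_0$, return zero. If not, let $T$ be minimal with $D_T\ge c_0$. Start at $\beta=0$, and for $t=T,\dots,1$ do the following.

1. Apply Proposition 1 independently $4t$ times with $(n^{(t)},\theta_t)$, using fresh records.
2. Choose an output $\widehat g$ that is within $\frac43\gamma LD_t$, in $\|\cdot\|_{(d)}$, of more than half of the outputs. If there is none, choose the first.
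3. Replace $\beta$ by $\mathsf{Update}(\beta,\widehat g)$, unless this would move it by more than $2D_t$.

Each machine uses $\sum_t8tn^{(t)}\le Cn/C_3+8T^2$ records. Since $\theta_*\ge1/n$, we have $T\lesssim\log(en)$. Also, $D_0<c_0$ forces $n>C_3H/c_0$. The total is therefore at most $n$ for large $C_3$. Each record enters at most one call, so the protocol is $\rho$-zCDP.

Suppose $\|\beta-\beta^*\|_2\le D_t$ before step $t$. By Hoeffding's inequality, more than half of the calls succeed with probability at least $1-e^{-t}$. In that event $\|\widehat g-g\|_{(d)}\le2\gamma LD_t$. Lemma 2 then bounds the new error by $(1+\gamma)(1-2\gamma)D_t\le D_{t-1}$, and the move is accepted.

If the first failure occurs at step $t$, the final error is at most $D_t+2\sum_{t'\le t}D_{t'}\lesssim D_t$. Since $(1-\gamma)^{-2}<e$,
$$
\mathbb E\|\widehat\beta-\beta^*\|_2^2\lesssim D_0^2+\sum_{t\ge1}e^{-t}D_t^2\lesssim s\theta_*^2.\qquad∎
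$$

## Appendix C: Proof of Theorem 3

Let $X_i$ be uniform on $\{-1,1\}^p$. Let $e_i$ be independent of $X_i$, with density
$$f(x)=\tau(1-\tau)\exp[-x\{\tau-\mathbb I(x\le0)\}].$$
Assumptions 2–3 hold, and $\log f$ is 1-Lipschitz. Fix a $\rho$-zCDP protocol, write $Q_\beta$ for the law of its transcript, and put $M=N\rho$.

### C.1 Two Properties of Private Transcripts

**Lemma 6.** If the machines' datasets are independent, they are conditionally independent given $\Pi$. In particular:

1. For centered square-integrable functions $U_\ell$ of the separate datasets, the variables $\mathbb E[U_\ell\mid\Pi]$ are orthogonal.
2. If the law of dataset $\ell$ is multiplied by a density $\Lambda^{(\ell)}$ for each $\ell$, the law of $\Pi$ is multiplied by $\prod_\ell\mathbb E[\Lambda^{(\ell)}\mid\Pi]$.

**Proof.** Conditioning on one more message changes only the sender's factor in the posterior. The posterior is therefore a product, by induction on the messages. Both consequences follow by factoring conditional expectations. ∎

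**Lemma 7.** Suppose the records are independent and $U$ is a 1-sub-Gaussian vector-valued function of one record. Then
$$\mathbb E\exp\big\{\|\mathbb E[U\mid\Pi]\|_2^2/(32\rho)\big\}\le2.$$

**Proof.** Let $Q^z$ be the law of $\Pi$ given that this record equals $z$, and let $\bar Q$ be the marginal law. Put $h=dQ^z/d\bar Q$ and $x=\log h$.

The quantity $e^{(\alpha-1)D_\alpha}$ is jointly convex, so the zCDP inequality holds between $Q^z$ and $\bar Q$ in both directions. Hence $\mathbb E_{\bar Q}h^t\le e^{\rho\max\{t(t-1),0\}}$ for all real $t$. Under either $Q^z$ or $\bar Q$, it follows that
$$\mathbb Ee^{tx}\le e^{\rho(t^2+|t|)}\le e^{1/4+2\rho t^2}.$$
Integrating over $t\sim\mathcal N(0,1/(8\rho))$ gives $\mathbb Ee^{x^2/(16\rho)}\le e^{1/4}\sqrt2\le2$.

Given $\Pi$, the record has posterior density $h$ with respect to its prior. Let $\mathbb E_z$ denote integration against the prior. The variational formula for Kullback–Leibler divergence gives
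$$
\|\mathbb E[U\mid\Pi]\|_2^2\le2\,\mathbb E_z[h\log h-h+1]\le2\,\mathbb E_z\Big[\frac{1+h}2x^2\Big].
$$
Apply Jensen's inequality with the probability density $(1+h)/2$, and then integrate over $\bar Q$. ∎

### C.2 The Screening Term

We show that $\mathfrak M\gtrsim\min(1,s\mu_*^2/n)$. For a small constant $c$, let $\mu=c\min(\mu_*,\sqrt{n/s})$ and $\theta=\mu/\sqrt n$. Then $\theta\le\min(1/2,c_0/\sqrt s)$.

Draw $\beta$ by choosing $\lceil s/2\rceil$ distinct coordinates uniformly and giving them independent uniform values in $\{-\theta,\theta\}$. Condition on all but the first of these, and call the resulting vector $\beta^0$. The remaining coordinate $j$ is uniform over at least $p/2$ positions. By exchangeability and the two-point bound, the Bayes risk is at least
$$
\frac{s\theta^2}2\Big\{1-\mathbb E\,\mathrm{TV}(Q_{\beta^0+\theta\mathbf e_j},Q_{\beta^0-\theta\mathbf e_j})\Big\},\tag{11}
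$$
where $\mathbf e_j$ is the $j$-th unit vector. We bound the average distance by $3/8$ for each fixed $\beta^0$.

*A common reference law.* Let $r_i=Y_i-X_i^\top\beta^0$. Under the reference law the records are i.i.d., $X_i$ is uniform, and $r_i$ is independent of $X_i$ with density $\{f(r-\theta)+f(r+\theta)\}/2$. Expectations below refer to this law, and $Q_\circ$ is the corresponding law of $\Pi$.

Fix a sign $\sigma$. Under $\beta^0+\sigma\theta\mathbf e_j$, one record has likelihood ratio $1+a_iX_{ij}$, where
$$
a_i=\sigma\frac{f(r_i-\theta)-f(r_i+\theta)}{f(r_i-\theta)+f(r_i+\theta)},\qquad|a_i|\le\theta .
$$

Fix a machine and number its records $1,\dots,n$. Put $\Lambda_t=\prod_{i\le t}(1+a_iX_{ij})$. Let $\mathcal F_t$ be generated by $\Pi$, all the residuals, and $X_1,\dots,X_t$. Define
$$d_i=\mathbb E[X_i\mid\mathcal F_{i-1}],\qquad\mathcal K=\sum_{i\le n}\|d_i\|_2^2 .$$
These do not depend on $j$. Apply Lemma 7 conditionally on the residuals and $X_1,\dots,X_{i-1}$. Jensen's inequality then gives
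$$
\mathbb Ee^{\mathcal K/(32n\rho)}\le2,\qquad\mathbb E\mathcal K\le32n\rho .\tag{12}
$$
For any stopping time $T\le n$,
$$
\mathbb E[\Lambda_T-1\mid\mathcal F_0]=\mathbb E\Big[\sum_{i\le T}\Lambda_{i-1}a_id_{ij}\Bigm|\mathcal F_0\Big].\tag{13}
$$

Put $z_j=\mathbb E[\Lambda_T-1\mid\Pi]$. We will choose $T$ so that $\Lambda_T$ defines a law within total variation $1/(16m)$ of the true alternative, and
$$
\sum_j\mathbb Ez_j^2\le Cn\rho\mu^2e^{C\{\mu^2+\psi(\mu)\}}.\tag{14}
$$
The choice depends on which term attains the minimum in $\psi(\mu)$.

*Case 1: $\psi(\mu)=\mu\sqrt n$.* Take $T=n$. Then $\Lambda_{i-1}\le e^u$ with $u=\mu\sqrt n$. By (13) and the Cauchy–Schwarz inequality, $\sum_j\mathbb Ez_j^2\le e^{2u}\mu^2\mathbb E\mathcal K$. This gives (14).

*Case 2: $\psi(\mu)=\mu\sqrt{\log m}$.* Let $u=\mu^2+\mu\sqrt{2\log(16m)}$. Let $T$ be the first $t$ with $\sum_{i\le t}a_iX_{ij}>u$, or $n$ if there is none. Then $\mathbb E\Lambda_T=1$ and $\Lambda_{i-1}\le e^u$ for $i\le T$. Thus (14) follows as in Case 1.

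Under the alternative and given the residuals, the variables $a_iX_{ij}$ are independent, bounded by $\theta$, and have means $a_i^2\le\theta^2$. By Hoeffding's maximal inequality, the threshold is crossed with probability at most $1/(16m)$. Off that event $\Lambda_T=\Lambda_n$, which gives the total variation bound.

*Case 3: $\psi(\mu)=n\rho\mu^2$.* Take $T=n$, and write $\Lambda_t=W_t\prod_{i\le t}(1+a_id_{ij})$. The product is at most $e^{\mu\sqrt{\mathcal K}}$. The process $W_t$ is an $\mathcal F_t$-martingale with
$$\mathbb E[W_t^2\mid\mathcal F_0]\le\{1+\theta^2/(1-\theta)^2\}^n\le e^{4\mu^2}.$$
Applying the conditional Cauchy–Schwarz inequality in (13) gives
$$
\sum_j\mathbb Ez_j^2\le\mu^2e^{4\mu^2}\,\mathbb E\big[\mathcal Ke^{2\mu\sqrt{\mathcal K}}\big]\le128\,n\rho\mu^2e^{4\mu^2+64n\rho\mu^2}.
$$
The last step uses (12), together with $2\mu\sqrt{\mathcal K}\le\mathcal K/(64n\rho)+64n\rho\mu^2$ and $\mathcal K\le64n\rho\,e^{\mathcal K/(64n\rho)}$.

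*Combining the machines.* Write $z_{\ell j}$ for the variable $z_j$ of machine $\ell$, and let $\chi_j=\sum_\ell\mathbb Ez_{\ell j}^2$. For any numbers $z_\ell\ge-1$,
$$
\Big\{1-\prod_\ell(1+z_\ell)\Big\}_+\le\Big|\sum_\ell z_\ell\Big|+4\sum_\ell z_\ell^2 .
$$
This is trivial if some $|z_\ell|>1/2$, and otherwise follows from $\log(1+z)\ge z-z^2$. Both parts of Lemma 6 now give
$$
\mathrm{TV}(Q_{\beta^0+\sigma\theta\mathbf e_j},Q_\circ)\le\tfrac1{16}+\sqrt{\chi_j}+4\chi_j .
$$

Since $\mu\le c\mu_*$, we have $\mu^2+\psi(\mu)\le c\{\mu_*^2+\psi(\mu_*)\}$. For small $c$, (14) and (3) show that the average of $\chi_j$ over $j$ is at most $Cc^2\le1/256$. The average distance to $Q_\circ$ is then at most $3/16$ for each sign. Substituting in (11) proves the claim.

### C.3 The Remaining Terms

These follow from the van Trees and Fano methods.

*The term $s^2/(mn^2\rho)$.* Give the first $s$ coefficients independent densities $h^{-1}\cos^2\{\pi x/(2h)\}$ on $[-h,h]$, where $h=c_0/\sqrt s$. Set the others to zero. We may truncate the estimator to this cube.

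The score of record $i$ is $U_i=(X_i)_{[s]}\{\tau-\mathbb I(e_i\le0)\}$, which is 1-sub-Gaussian. For fixed $\beta$, Lemmas 6 and 7 give
$$
\mathbb E\Big\|\sum_i\mathbb E[U_i\mid\Pi]\Big\|_2^2\le n\sum_i\mathbb E\|\mathbb E[U_i\mid\Pi]\|_2^2\le32mn^2\rho .
$$
Let $U_0$ be the score of the prior, so that $\mathbb E\|U_0\|_2^2=\pi^2s^2/c_0^2$. Integration by parts in $\beta$ gives
$$\mathbb E\Big[(\widehat\beta-\beta)_{[s]}^\top\Big(U_0+\sum_iU_i\Big)\Big]=s.$$
Conditioning on $(\Pi,\beta)$ and applying the Cauchy–Schwarz inequality yields
$$
\mathfrak M\ge\frac{s^2}{32mn^2\rho+\pi^2s^2/c_0^2}\gtrsim\min\Big\{1,\frac{s^2}{mn^2\rho}\Big\}.
$$

*The term $s\log p/N$.* The sparse Varshamov–Gilbert bound gives at least $\max(2,e^{cs\log p})$ vectors that are $s$-sparse, have norm $D$, and are pairwise $cD$-separated. Let $D\le c_0$. By Fano's inequality (Tsybakov, 2009, Theorem 2.5), $\mathfrak M\gtrsim D^2$ if each of them satisfies $\mathrm{KL}(Q_\beta\|Q_0)\le c's\log p$ for a sufficiently small $c'$.

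Since $\log f$ is 1-Lipschitz, $\mathrm{KL}(f(\cdot-a)\|f)\le3a^2$. Hence $\mathrm{KL}(Q_\beta\|Q_0)\le3ND^2$, which gives $\mathfrak M\gtrsim\min(1,s\log p/N)$.

*The term $s\log p/(mn^2\rho)$.* If $M\ge1$, this is dominated by the screening term, by (4). Suppose $M<1$, and use the same packing.

Let $Q^{(\ell)}$ be the law of $\Pi$ when machine $\ell$ has parameter $0$ and the others have parameter $\beta$. Lemma 6 gives
$$\mathrm{KL}(Q_\beta\|Q_0)=\sum_\ell\mathrm{KL}(Q_\beta\|Q^{(\ell)}).$$
The two laws of one record are within total variation $D$. Under independent maximal couplings, the number of differing records on machine $\ell$ has second moment at most $n^2D^2+nD$. Convexity and part 4 of Lemma 1 therefore give
$$\mathrm{KL}(Q_\beta\|Q_0)\le M(nD^2+D).$$
Taking $D^2=c\min\{1,s\log p/(nM)\}$ with small $c$ satisfies the Fano condition.

The largest of the four lower bounds is at least a constant times $\min(1,\Psi)$. ∎
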